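# On the Parallel I/O Cost of Matrix Factorizations: A Short Proof of the LU and Cholesky Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwasniewski et al. derived parallel I/O lower bounds for LU and Cholesky factorizations from $X$-partitions, dominator sets and nonlinear optimization. We give a short counting proof. It cuts the work of a processor into phases that update $M$ entries each, where $M$ is the local memory size, and it uses neither the Loomis–Whitney inequality nor an optimization problem. For the classical algorithms on an $N\times N$ matrix, with unreplicated input and with recomputation allowed, $P$ processors load on average at least $\frac{2N^3}{3P\sqrt M}-O(N^2/P)$ words for LU and $\frac{N^3}{3\sqrt2P\sqrt M}-O(N^2/P)$ for Cholesky. The original formulas have positive second-order terms and the Cholesky constant $1/3$. They follow from the same lemma if the input starts in slow memory and each loaded word serves a single operand role. Without a restriction they are false.

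## 1 Introduction

Data movement limits the speed of dense factorizations on large machines. Competing schedules often differ only by a constant factor, so comparing them with the optimum requires lower bounds with explicit constants. The main result of Kwasniewski et al. [1] is such a pair of bounds on the I/O cost per processor:

$$Q_{LU}\ \ge\ \frac{2N^3-6N^2+4N}{3P\sqrt M}+\frac{N(N-1)}{2P}\ =\ \frac{2N^3}{3P\sqrt M}+O\!\left(\frac{N^2}{P}\right),\tag{1}$$

$$Q_{Chol}\ \ge\ \frac{N^3-3N^2+2N}{3P\sqrt M}+\frac{N(N-1)}{2P}+\frac NP .\tag{2}$$

They state these for $N^2/P\le M\le N^2/P^{2/3}$ and complement them with schedules of leading cost $N^3/(P\sqrt M)$.

The shortest route to such constants that we know is that of Smith et al. [2] for matrix multiplication, extended to symmetric kernels in [3, 4]. It cuts the execution after every $R$ loads, applies a Loomis–Whitney inequality, maximizes over the shares of the operands, and finally optimizes $R$. For factorizations one must also handle operands that are computed locally, perhaps many times, instead of being loaded.

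We cut the execution in a different place: *a phase ends when it has updated $M$ distinct entries*. These entries cancel the $M$ words that the phase may inherit from its predecessor. The phase therefore multiplies no more operands than it brings in, and the constants follow by counting pairs of operands.

Our contributions are:

- A direct proof of the lower bounds for all pebblings of the classical algorithms with unreplicated input, including those that recompute (Theorem 1). The leading constants are $2/3$ for LU and $1/(3\sqrt2)$ for Cholesky.
- A proof of (1) and (2), term for term, when the input starts in slow memory and no loaded word is shared between operand roles (Theorem 2).
- A counterexample showing that (1) fails without a restriction (Section 5.3). That (2) fails follows from the work of Beaumont et al. [3].

For completeness, Section 6 gives a short count of the leading cost $N^3/(P\sqrt M)$ for an unblocked version of the schedules in [1].

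## 2 Background

### 2.1 Machine Model

There are $P$ processors, each with a private memory of $M$ words. We also allow an unbounded slow memory. Omitting it gives the parallel machine of [1], and taking $P=1$ gives the sequential machine. Each input word starts in exactly one memory.

### 2.2 Input Programs

Let $N\ge3$. The two programs are as follows.

```
LU:        for k = 1..N
               for i > k:       A[i,k] = A[i,k] / A[k,k]
               for i, j > k:    A[i,j] = A[i,j] - A[i,k] * A[k,j]

Cholesky:  for k = 1..N
               A[k,k] = sqrt(A[k,k])
               for i > k:       A[i,k] = A[i,k] / A[k,k]
               for i >= j > k:  A[i,j] = A[i,j] - A[i,k] * A[j,k]
```

Each matrix entry passes through a chain of *versions*, from its input value to its *final* value. An operation reads the previous version of its *target* entry, and all its other operands are final versions. The versions and these dependencies form the computational DAG.

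An *update* $(i,j,k)$ is an instance of the last statement with $i\ne j$. It multiplies a *left* operand by a *right* operand. Like [1], we do not count the instances with $i=j$. The number $T$ of updates and the number $n$ of entries are

$$T_{LU}=\frac{N(N-1)(N-2)}3,\quad n_{LU}=N^2,\qquad T_{Chol}=\frac{N(N-1)(N-2)}6,\quad n_{Chol}=\frac{N(N+1)}2 .$$

### 2.3 I/O Cost and the Pebble Game

We use the parallel form [1] of the red-blue pebble game [5]. Each processor has at most $M$ pebbles on the DAG, at most one per vertex. A processor may:

- **compute** a non-input vertex, if it has pebbles on all its predecessors;
- **load** a vertex held by another processor or by slow memory;
- **store** a vertex that it holds to slow memory, or **delete** a pebble.

A *pebbling* must compute every non-input vertex at least once. Its cost $Q$ is the total number of loads divided by $P$. Lower bounds on $Q$ thus also apply to the busiest processor, and to loads plus stores.

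**Threads.** A thread follows one word as it is modified locally. Every load starts a new thread, and so does every input pebble that begins on a processor. A computed pebble joins the thread of the pebble on the previous version of its target.

Each thread belongs to one processor and one entry. It is present during a single interval, which ends when it loses its last pebble. At most $M$ threads are present on a processor at a time, and there are at most $PQ+n$ threads in total.

## 3 A Sequential I/O Lower Bound

A *trace* is a sequence of distinct updates together with a set of *items*, subject to three rules:

1. Each item belongs to one entry and is either an *accumulator* or a *factor*.
2. Each item is present during one interval of time, and at most $M$ items are present at once.
3. Each update uses three items that are present: an accumulator for its target, and a factor for each of its left and right operands.

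**Lemma 1.** *A trace with $r$ items has at most $\rho r$ updates. Here $\rho=\sqrt M/2$ if no factor is used both as a left and as a right operand, which is always the case for LU. Otherwise $\rho=\sqrt{M/2}$.*

**Intuition.** *A phase that brings in $q$ items has $M+q$ available. If $M$ of them are accumulators, only $q$ can be factors.*

*Proof.* Scan the updates from last to first, closing a phase as soon as its updates have $M$ distinct targets. Every phase has exactly $M$ targets, except that the earliest may have fewer.

Fix a phase, and let $q$ be the number of items first used in it. We claim that

$$\text{the phase uses at most } q \text{ factors.}\tag{3}$$

This is clear for the earliest phase. In any other phase, a used item that was also used earlier is present at the phase's first update. So the phase uses at most $M+q$ items, and at least $M$ of them are accumulators. This proves (3).

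Suppose that $t_k$ updates of the phase have third index $k$, and that they use $f_k$ factors. These updates have distinct targets, so $t_k\le M$. They also use distinct unordered pairs of factors, so $t_k\le f_k^2/2$. If the left and right factors form disjoint sets, then $t_k\le f_k^2/4$. In either case, the geometric mean of the two bounds gives

$$t_k\le\rho f_k .$$

A factor belonging to entry $(a,b)$ is used only for $k=\min(a,b)$. Hence $\sum_k f_k\le q$ by (3), and the phase has at most $\rho q$ updates. The values of $q$ sum to at most $r$ over all phases. ∎

**Note.** Scanning backwards puts the incomplete phase at the start, where nothing is inherited. This avoids the additive loss of $2M$ in [2, 4]. That loss matters here, because at $M=N^2/P^{2/3}$ the leading term of (1) is only $2M/3$.

## 4 Data Reuse Across Statements and Processors

Threads are almost items. The one difficulty is that a thread may receive updates, reach the final version, and then serve as a factor. With recomputation, many threads of the same entry may do so. Only one of them needs to count in both roles.

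**Lemma 2.** *Every pebbling yields one trace per processor such that each update occurs in exactly one trace, and the traces have at most $PQ+2n$ items in total.*

*Proof.* Call a thread *finishing* if it ever holds the final version of its entry. For each entry, choose among its finishing threads, on all processors, one that starts from the earliest version. Cut the chosen thread in two just after it first holds the final version. Its first part is an accumulator and its second part is a factor. Every other thread is a factor if it is finishing and an accumulator if it is not. This gives at most $(PQ+n)+n$ items, and they satisfy rules 1 and 2.

Now select one execution of each update. If the update lies beyond the starting version of its target's chosen thread, that thread executes it before the cut. Select such an execution. Otherwise select any execution. Its target is then in a thread that starts from a still earlier version, and by our choice that thread is not finishing.

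In both cases the target is in an accumulator. The other two operands are final versions, so they are in factors. This is rule 3. The trace of a processor consists of its items and its selected executions. ∎

## 5 I/O Lower Bounds for Parallel Factorizations

### 5.1 Arbitrary Pebblings

**Theorem 1.** *For all $N\ge3$, $P$ and $M$, every pebbling satisfies*

$$Q_{LU}\ \ge\ \frac{2N^3-6N^2+4N}{3P\sqrt M}-\frac{2N^2}{P},\qquad Q_{Chol}\ \ge\ \frac{N^3-3N^2+2N}{3\sqrt2\,P\sqrt M}-\frac{N(N+1)}{P}.$$

*If no thread supplies both left and right operands of updates, the factor $\sqrt2$ can be omitted.*

*Proof.* Apply Lemma 1 to each trace of Lemma 2 and add. This gives $T\le\rho\,(PQ+2n)$. Substitute the values of $T$, $n$ and $\rho$. ∎

For LU this is the bound $\frac{2N^3}{3P\sqrt M}-O(N^2/P)$, with no condition on the schedule. It also covers row pivoting: for a fixed sequence of pivots, the computation contains the unpivoted factorization of the permuted matrix.

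### 5.2 Pebblings with Separate Accesses

The derivation in [1] charges each statement for its own operands and treats the three accesses of an update as disjoint. We formalize this accounting with five *roles*: the target, left operand and right operand of an update, the target of a division, and the target of a square root. A pebbling is *separated* if its input starts in slow memory and no thread is used in two roles.

**Theorem 2.** *Every separated pebbling satisfies (1) for LU and (2) for Cholesky.*

*Proof.* There are exactly $PQ$ threads. Let $d$ be the number of divisions and square roots, so $d=N(N-1)/2$ for LU and $d=N(N-1)/2+N$ for Cholesky. These operations have distinct targets, so at least $d$ threads take no part in updates.

Each thread that does take part is an accumulator or a factor according to its role. Select any one execution of each update. Lemma 1 applies on every processor with $\rho=\sqrt M/2$, so $T\le\frac{\sqrt M}2(PQ-d)$. This rearranges to (1) and (2). ∎

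### 5.3 Why a Restriction Is Needed

**LU.** Take $P=2$, an even $N\ge4$, and $M=N^2/2+2$, which is in the range considered in [1]. Give the left half of the columns to the first processor and the right half to the second. Each performs the operations on its own columns.

For $k\le N/2$, the second processor loads each final $A[i,k]$ with $i>k$ once, updates its part of row $i$, and deletes the loaded word. No other loads are needed. So even the busier processor loads only

$$\sum_{k\le N/2}(N-k)<\tfrac38N^2$$

words. The first term of (1) alone is $(\sqrt2/3-o(1))N^2$, and $\sqrt2/3>3/8$. Thus (1) fails for large $N$, and a bound valid for all pebblings needs a negative correction, as in Theorem 1.

**Cholesky.** Beaumont et al. [3] give a sequential schedule with leading I/O cost $N^3/(3\sqrt2\sqrt M)$, which uses loaded words on both sides of the product. They also identify the implicit assumption in [1] that excludes this reuse. So the constant $1/3$ does not hold in general, and the constant of Theorem 1 is optimal for $P=1$.

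## 6 Near-I/O-Optimal Schedules

Nothing above depends on this section. The schedule below is the 2.5D scheme of [1, 6] with block size one and ordinary partial pivoting. We count words loaded per processor. We make no claim about latency, tournament pivoting, or the cost along the critical path, for which see Tang [7].

### 6.1 Reordered Sums

A 2.5D schedule splits each entry into partial sums, so we first check that the lower bound still applies. In a *reordered execution* nothing is recomputed. Each partial sum starts from the input value or from zero and receives products by fused multiply-adds. Partial sums may be moved between memories, but they are never copied or discarded. Those of an entry are eventually added into one, which is turned into the final value.

**Lemma 3.** *The two inequalities of Theorem 1 also hold for reordered executions.*

*Proof.* Let an accumulator be a maximal interval during which a processor holds some partial sum of a given entry. It ends with the completion of the entry, or with the departure of a partial sum, which must then be loaded somewhere. Let a factor be a maximal interval during which a processor holds a given final value. It begins with the completion of the entry or with a load of that value. Each load accounts for at most one item and each completion for at most two. So there are at most $PQ+2n$ items, and Lemma 1 applies as before. ∎

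### 6.2 The Schedule and Its I/O Cost

Let $P=s^2c$, $N=sb$ and $M=(b+2)^2$, for positive integers $s,c,b$. Processor $(x,y,z)$ of an $s\times s\times c$ grid holds a partial sum of each entry $(i,j)$ with $i\equiv x$ and $j\equiv y \pmod s$. Layer $z=0$ starts with the input, and the other layers start with zeros. Step $k$ of LU uses layer $z=k\bmod c$:

1. Add up the unpivoted rows of column $k$ by passing running sums through the layers, ending in layer $z$.
2. Choose the pivot, announce its value and row to all processors, and perform the divisions. Rows are marked, not swapped.
3. Add up the rest of the pivot row as in step 1.
4. Each processor of layer $z$ loads the multipliers and pivot-row entries that match its rows and columns, and updates its partial sums.

For Cholesky, step 2 takes a square root instead of choosing a pivot, step 3 is omitted, and column $k$ supplies both operands in step 4. A processor needs room for $b^2$ partial sums, $2b$ operands, $b$ row marks and a few scalars, which fits in $M$.

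**Lemma 4.** *With these parameters, each processor loads at most $\frac{N^3}{P\sqrt M}+O(M+N)$ words for Cholesky and for unpivoted LU. With partial pivoting, this bound holds for the average over processors. It holds for each processor if the pivots are evenly spread, meaning that after each step $k$ every residue class modulo $s$ has at most $(N-k)/s+O(1)$ unpivoted rows.*

*Proof.* Each entry is added up once, so steps 1 and 3 cost a processor at most $b^2\le M$ loads in total. Step 2 costs $O(1)$ per processor for each $k$, if the best candidate is passed along the grid column.

Step 4 costs each processor of layer $k\bmod c$ at most $2(N-k)/s+O(1)$ loads. For arbitrary pivots this is true on average over the layer, since $N-k$ rows remain. Summing over one residue class of $k$ modulo $c$ gives

$$\frac{N^2}{sc}+O(N)=\frac{N^3}{Pb}+O(N)=\frac{N^3}{P\sqrt M}+O(N).$$

The last equality uses $\frac1b-\frac1{b+2}\le\frac2{b^2}$ and $Pb^2=cN^2$. ∎

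The analysis in [1] also assumes an even spread of pivots. For $M\ge N$, our error term is $O(M)$, as stated there. If in addition $M=o(N^2/P^{2/3})$, the average cost is asymptotically within a factor $3/2$ of optimal for LU and $3\sqrt2$ for Cholesky.

## 7 Related Work

**Pebbling and projections.** Cutting an execution into segments, each of which inherits at most $M$ words, is due to Hong and Kung [5]. Irony et al. [8] combined it with the Loomis–Whitney inequality, and Ballard et al. [9] extended that approach to factorizations. The cut in Lemma 2 is a form of their device of imposing reads and writes on locally computed values. Olivry et al. [10] obtained the sequential LU constant $2/3$ without recomputation. The sequential Cholesky constant $1/(3\sqrt2)$ is due to Beaumont et al. [3]. Dinh et al. [11] recently recast the segment method in terms of entropy, for sparse products.

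The table compares the arguments that give sharp constants.

| Proof | Bound on one segment | Optimization |
|---|---|---|
| Kwasniewski et al. [1] | dominator sets, rectangular subcomputations | KKT conditions, then segment size |
| Smith et al. [2] | Loomis–Whitney | Lagrange multipliers, then segment size |
| Beaumont et al. [3] | reduction to balanced solutions | KKT conditions, then segment size |
| Al Daas et al. [4] | symmetric Loomis–Whitney | calculus, then segment size |
| Lemma 1 | counting targets and pairs for each $k$ | none |

**Ingredients of Lemma 1.** Phases delimited by a number of distinct requests are standard in the analysis of paging [12]. Segments delimited by computed values also appear in I/O lower bounds, for example in [13]. Slicing by $k$ and taking a geometric mean is the familiar step in proofs of the three-dimensional Loomis–Whitney inequality, and [3] counts pairs within such slices.

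We have not found elsewhere the choice of exactly $M$ targets per phase. It yields (3), and with it the sharp constants without optimization. We have also not seen the selection of threads in Lemma 2.

## 8 Conclusions

The leading constants of the LU and Cholesky lower bounds come from one count. In a phase with $M$ targets, $f$ factors with a common index $k$ support at most $\min(M,f^2/4)$ updates, or $\min(M,f^2/2)$ if they may appear on either side of the product. Parallelism and recomputation add only a correction of order $N^2/P$. The count gives the formulas of [1] exactly for separated pebblings, and their corrected forms for all pebblings.
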